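\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\II}{\mathbb{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Asymmetry and concordance: a short proof]{A short proof of the relations between non-exchangeability and five measures of concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} found the sharp bounds for Spearman's rho, Kendall's tau, Spearman's footrule, Gini's gamma and Blomqvist's beta of a bivariate copula whose asymmetry in the supremum norm is given. We deduce all ten bounds from one observation: among the shuffles that exchange two adjacent intervals of fixed lengths, each of these measures is largest when the intervals are placed at an end of $[0,1]$. No separate optimization is needed for the individual measures. Every value between the bounds is attained on one broken line of copulas, which serves all five measures.
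\end{abstract}

\keywords{Copula; asymmetry or non-exchangeability; measures of concordance; shuffle of $M$}
\subjclass[2020]{Primary: 62H05; Secondary: 60E15, 62H20}

\maketitle

\section{Introduction}

A bivariate copula is the distribution function of a pair $(X,Y)$ of random variables, each uniform on $\II=[0,1]$. When a copula is fitted to data, one usually asks how strongly the two variables move together and whether they play the same role. The answers restrict each other, since a pair that is nearly comonotone or nearly countermonotone is also nearly exchangeable. This paper gives a short derivation of the exact form of this restriction for five classical measures.

We first fix the notation. The set of bivariate copulas is $\CC$, ordered pointwise. With $x_+=\max\{x,0\}$, its least element is $W(u,v)=(u+v-1)_+$ and its greatest element is $M(u,v)=\min\{u,v\}$. We write $x_+^2$ for $(x_+)^2$. If $C$ is the copula of $(X,Y)$, then
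\[
C^t(u,v)=C(v,u)\qquad\text{and}\qquad C^\sigma(u,v)=u-C(u,1-v)
\]
are the copulas of $(Y,X)$ and of $(X,1-Y)$. The \emph{asymmetry} of $C$ is
\[
\mu_\infty(C)=\max_{u,v\in\II}|C(u,v)-C(v,u)|.
\]

Klement and Mesiar \cite{KlMe} and Nelsen \cite{N} showed that the largest value of $\mu_\infty$ is $\frac13$, and Nelsen observed that the copulas attaining it have negative Spearman's rho. Pointwise bounds for copulas with given asymmetry were obtained in \cite{BBMNU}. Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} then determined, for every $m\in[0,\frac13]$, the extreme values of Spearman's rho, Kendall's tau, Spearman's footrule, Gini's gamma and Blomqvist's beta under the condition $\mu_\infty(C)=m$; see \cite[Theorems 9, 12, 15, 18 and 20]{KKMO}. Their formulas were later used to compare Blomqvist's beta with the other measures \cite{KKMO2}, and the same authors have recently compared $\mu_\infty$ with radial asymmetry \cite{KKMO3}.

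The proof in \cite{KKMO}, the only one known to us, starts from a point $(a,b)$ at which the asymmetry is attained. It encloses $C$ between two shuffles of $M$ of the kind given in \cite[Theorem 3.2.3]{Nels}. The measures of these shuffles are computed as functions of $(a,b)$, which involves two formulas with nine cases each. Ten optimization problems over a triangle of points $(a,b)$ are then solved.

We keep the idea of comparing $C$ with such shuffles. Our two extremal copulas are those of \cite{KKMO}, and the fact that a reflection interchanges the lower and upper shuffles is also noted there. The simplification comes from two steps. First, we move the point $(a,b)$ before making the comparison. The shuffles then exchange intervals whose lengths depend only on $m$, and only the position of these intervals is unknown. Second, we slide the intervals to the origin. This does not change rho, tau or the footrule, and it can only increase the copula at each point of the counter-diagonal, which takes care of the remaining bounds. These two steps replace both nine-case formulas and all ten optimizations. Only textbook facts about copulas are used without proof.

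The first step is carried out in Section 2. Section 3 recalls the measures, and Section 4 contains the second step. The five theorems of \cite{KKMO} are proved together as Theorem \ref{th:main} in Section 5. In Section 6 we also recover the local bounds of \cite[Theorem 2]{KKMO}, which our proof does not need.

\section{Copulas with given asymmetry}

A copula is nondecreasing and $1$-Lipschitz in each variable. Thus
\begin{equation}\label{eq:lip}
C(u,v)\leqslant C(x,y)+(u-x)_++(v-y)_+\qquad\text{for all } u,v,x,y\in\II.
\end{equation}

Let $c,p,q\geqslant0$ and $c+p+q\leqslant1$. For $X$ uniform on $\II$ put
\begin{equation}\label{eq:Y}
Y=\begin{cases}
X+q, & \text{if } c\leqslant X<c+p,\\
X-p, & \text{if } c+p\leqslant X<c+p+q,\\
X, & \text{otherwise.}
\end{cases}
\end{equation}
This exchanges two adjacent intervals of lengths $p$ and $q$, so $Y$ is uniform as well. We denote the copula of $(X,Y)$ by $S^c_{p,q}$ and write $S_{p,q}=S^0_{p,q}$. The next lemma is a form of \cite[Theorem 3.2.3]{Nels}; we include the verification.

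\begin{lemma}\label{lem:shuffle}
We have
\begin{equation}\label{eq:S}
S^c_{p,q}(u,v)=\min\{u,\ v,\ c+(u-c-p)_++(v-c-q)_+\}.
\end{equation}
Hence every copula $C$ with $C(c+p,c+q)\leqslant c$ satisfies $C\leqslant S^c_{p,q}$.
\end{lemma}

\begin{proof}
Outside the square $[c,c+p+q]^2$ both sides of \eqref{eq:S} equal $\min\{u,v\}$. At a point $(c+x,c+y)$ of this square, \eqref{eq:Y} shows that the left side is
\[
c+\min\{x,(y-q)_+\}+\min\{(x-p)_+,y\}.
\]
If $x\leqslant p$ or $y\leqslant q$, one of the two minima vanishes and we obtain the right side. Otherwise both sides equal $c+(x-p)+(y-q)$, since $x,y\leqslant p+q$. The last claim follows from \eqref{eq:lip} and $C\leqslant M$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $C\in\CC$ and $\mu_\infty(C)=m$. Then $m\leqslant\frac13$ and, after replacing $C$ by $C^t$ if necessary, there is $c\in[0,1-3m]$ such that
\[
C\leqslant S^c_{2m,m}\qquad\text{and}\qquad C^\sigma\leqslant S^c_{m,m}.
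\]
\end{lemma}

\begin{proof}
We may assume that $C(a,b)-C(b,a)=m$ for some $a\leqslant b$. Then $m\leqslant b-a$ by \eqref{eq:lip}, and $m\leqslant M(a,b)-W(a,b)=\min\{a,1-b\}$. So $m\leqslant a\leqslant 1-2m$, and $c=a-m$ lies in $[0,1-3m]$. Using \eqref{eq:lip} again, we get
\begin{align*}
C(a+m,a)&\leqslant C(b,a)=C(a,b)-m\leqslant a-m,\\
C(a,1-a)&\geqslant C(a,b)-(a+b-1)_+\geqslant C(a,b)-C(b,a)=m.
\end{align*}
These inequalities say that $C(c+2m,c+m)\leqslant c$ and $C^\sigma(c+m,c+m)\leqslant c$. Now apply Lemma \ref{lem:shuffle}.
\end{proof}

\section{Preliminaries on measures of concordance}

The facts in this section are standard; see \cite[\S5.1]{Nels}. Let $(X,Y)$ and $(X',Y')$ be independent, each with distribution function $C$. \emph{Spearman's rho}, \emph{Kendall's tau} and \emph{Blomqvist's beta} are
\begin{align*}
\rho(C)&=12\int_{\II^2}C(u,v)\,du\,dv-3=1-6\,\EE(Y-X)^2,\\
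\tau(C)&=4\int_{\II^2}C\,dC-1=1-2P\bigl((X-X')(Y-Y')<0\bigr),\\
\beta(C)&=4C(\tfrac12,\tfrac12)-1.
\end{align*}
We also need the integrals of $C$ along the two diagonals:
\begin{align*}
\delta(C)&=4\int_0^1C(s,s)\,ds-1=1-4\,\EE(Y-X)_+,\\
\omega(C)&=4\int_0^1C(s,1-s)\,ds-1=4\,\EE(X+Y-1)_+-1.
\end{align*}
The expressions on the right hold because the two integrals equal $1-\EE\max\{X,Y\}$ and $\EE(1-X-Y)_+$ by Fubini's theorem, and $\EE X=\EE Y=\frac12$. \emph{Spearman's footrule} and \emph{Gini's gamma} are
\begin{equation}\label{eq:phigamma}
\phi=\tfrac12(3\delta-1)\qquad\text{and}\qquad\gamma=\delta+\omega.
\end{equation}
As in \cite{KKMO}, we count the footrule among the measures of concordance, although it is only a weak one.

Each $\kappa\in\{\rho,\tau,\delta,\omega,\beta\}$ has the following properties.
\begin{description}
\item[(P1)] $\kappa(C^t)=\kappa(C)$.
\item[(P2)] $\kappa(C)=-\kappa'(C^\sigma)$, where $\delta'=\omega$, $\omega'=\delta$, and $\kappa'=\kappa$ in the other cases.
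\item[(P3)] If $C\leqslant D$, then $\kappa(C)\leqslant\kappa(D)$.
\item[(P4)] $\kappa((1-\lambda)C+\lambda D)$ is a polynomial in $\lambda\in\II$.
\end{description}
All of these can be read off the formulas above, except (P3) for $\tau$. That case follows from the symmetry $\int D\,dC=\int C\,dD$ \cite[Corollary 5.1.2]{Nels}, which gives $\int C\,dC\leqslant\int D\,dC=\int C\,dD\leqslant\int D\,dD$.

\section{Measures of concordance evaluated at the shuffles}

We now show that $c=0$ is an optimal position of the two intervals for all the measures at once. The first three values below also appear, in other notation, in \cite[Proposition 5]{KKMO}.

\begin{proposition}\label{prop:slide}
Let $c,p,q\geqslant0$ and $c+p+q\leqslant1$. Then
\[
\kappa(S^c_{p,q})\leqslant\kappa(S_{p,q})\qquad\text{for }\kappa\in\{\rho,\tau,\delta,\omega,\beta\}.
\]
Moreover,
\begin{align*}
\rho(S_{p,q})&=1-6pq(p+q),\qquad \tau(S_{p,q})=\delta(S_{p,q})=1-4pq,\\
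\omega(S_{p,q})&=(2p+q-1)_+^2+(p+2q-1)_+^2-(2p+2q-1)_+^2,\\
\beta(S_{p,q})&=\min\{1,\ (2-4p)_++(2-4q)_+-1\}.
\end{align*}
\end{proposition}

\begin{proof}
From \eqref{eq:Y} we have $\EE(Y-X)^2=pq^2+qp^2$ and $\EE(Y-X)_+=pq$. The order of two points is reversed exactly when each of the two exchanged intervals contains one of them, and this has probability $2pq$. So $\rho$, $\tau$ and $\delta$ take the stated values for every $c$.

The values of $\omega$ and $\beta$ depend only on the counter-diagonal. Since $x_++y_+=\max\{0,x,y,x+y\}$, formula \eqref{eq:S} gives
\[
S^c_{p,q}(s,1-s)=\min\bigl\{s,\ 1-s,\ \max\{c,\ s-p,\ 1-s-q,\ 1-p-q-c\}\bigr\}.
\]
Here $c$ enters only through $\max\{c,1-p-q-c\}$, which is largest for $c=0$. Therefore
\begin{equation}\label{eq:counter}
S^c_{p,q}(s,1-s)\leqslant S_{p,q}(s,1-s)\qquad\text{for all }s\in\II,
\end{equation}
and the inequality follows for $\omega$ and $\beta$.

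The value of $\beta(S_{p,q})$ comes from \eqref{eq:S} at $u=v=\frac12$. Finally, for $c=0$,
\begin{align*}
\EE(X+Y-1)_+&=\int_0^p(2x+q-1)_+\,dx+\int_p^{p+q}(2x-p-1)_+\,dx\\
&\qquad+\int_{p+q}^1(2x-1)_+\,dx\\
&=\tfrac14\bigl[(2p+q-1)_+^2+(p+2q-1)_+^2+1-(2p+2q-1)_+^2\bigr],
\end{align*}
which gives $\omega(S_{p,q})$.
\end{proof}

\section{Relations between the five measures and asymmetry}

For $m\in[0,\frac13]$ put
\[
A_m=(S_{m,m})^\sigma,\qquad B_m=S_{2m,m},\qquad K_m=S_{1-m,m}.
\]
The first two are the extremal copulas. The third, the copula of the shift by $m$ modulo $1$, connects them without changing the asymmetry.

\begin{lemma}\label{lem:path}
Every convex combination of $A_m$ and $K_m$, and every convex combination of $K_m$ and $B_m$, has asymmetry $m$.
\end{lemma}

\begin{proof}
By \eqref{eq:S} we have $M-m\leqslant S_{p,m}\leqslant M$ for all $p\in[0,1-m]$. Reflection gives $W\leqslant A_m\leqslant W+m$. Since $M$ and $W$ are symmetric, the three copulas have asymmetry at most $m$, and so do their convex combinations.

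On the other hand, \eqref{eq:S} and $3m\leqslant1$ show that $A_m$ and $K_m$ both equal $m$ at $(m,1-m)$ and vanish at $(1-m,m)$. Likewise, $K_m$ and $B_m$ both equal $m$ at $(m,2m)$ and vanish at $(2m,m)$. These values are inherited by the respective convex combinations.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let $m\in[0,\frac13]$ and $\kappa\in\{\rho,\tau,\phi,\gamma,\beta\}$. Then
\[
\{\kappa(C): C\in\CC,\ \mu_\infty(C)=m\}=[\kappa(A_m),\kappa(B_m)],
\]
and the endpoints are as follows:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|l|l}
\kappa & \kappa(A_m) & \kappa(B_m)\\ \hline
\rho & 12m^3-1 & 1-36m^3\\
\tau & 4m^2-1 & 1-8m^2\\
\phi & \frac32(4m-1)_+^2-\frac12 & 1-12m^2\\
\gamma & 4m^2-1+(4m-1)_+^2 & 1-8m^2+(4m-1)_+^2+(5m-1)_+^2-(6m-1)_+^2\\
\beta & \max\{-1,\,8m-3\} & \min\{1,\,1-4m+(2-8m)_+\}
\end{array}
\]
\end{theorem}

\begin{proof}
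Let $\mu_\infty(C)=m$. By (P1) we may assume that the two inequalities of Lemma \ref{lem:reduce} hold for $C$ itself. For $\kappa\in\{\rho,\tau,\delta,\omega,\beta\}$, properties (P2) and (P3) and Proposition \ref{prop:slide} give
\begin{align*}
\kappa(C)&\leqslant\kappa(S^c_{2m,m})\leqslant\kappa(S_{2m,m})=\kappa(B_m),\\
-\kappa(C)=\kappa'(C^\sigma)&\leqslant\kappa'(S^c_{m,m})\leqslant\kappa'(S_{m,m})=-\kappa(A_m).
\end{align*}
By \eqref{eq:phigamma}, the bounds $\kappa(A_m)\leqslant\kappa(C)\leqslant\kappa(B_m)$ also hold for $\phi$ and $\gamma$.

Conversely, all copulas on the broken line from $A_m$ through $K_m$ to $B_m$ have asymmetry $m$ by Lemma \ref{lem:path}. Each of the five measures is continuous along this line by (P4) and \eqref{eq:phigamma}, so it takes every value between $\kappa(A_m)$ and $\kappa(B_m)$.

For the table, put $(p,q)=(2m,m)$ and $(p,q)=(m,m)$ in Proposition \ref{prop:slide}, and use (P2), \eqref{eq:phigamma} and $(3m-1)_+=0$.
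\end{proof}

Expanding the positive parts yields the piecewise expressions of \cite{KKMO}. For instance, $\gamma(B_m)$ equals
\[
1-8m^2,\qquad 12m-44m^2,\qquad 1+2m-19m^2,\qquad 2-6m-3m^2
\]
on the four intervals into which $\frac16$, $\frac15$ and $\frac14$ divide $[0,\frac13]$. The theorem can also be read as a bound on the asymmetry.

\begin{corollary}\label{cor:inverse}
Let $\kappa\in\{\rho,\tau,\phi,\gamma,\beta\}$ and $k\in[\kappa(W),1]$. Then
\[
\{\mu_\infty(C): C\in\CC,\ \kappa(C)=k\}=[0,m_\kappa(k)],
\]
where $m_\kappa(k)$ is the largest $m\in[0,\frac13]$ with $\kappa(A_m)\leqslant k\leqslant\kappa(B_m)$.
\end{corollary}

\begin{proof}
By \eqref{eq:S}, the copula $S_{p,q}$ is nonincreasing in $p$ and $q$. So the intervals $[\kappa(A_m),\kappa(B_m)]$ shrink as $m$ grows, starting from $[\kappa(W),1]$. Their endpoints are continuous in $m$, and the claim follows from Theorem \ref{th:main}.
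\end{proof}

Solving for $m$ in the table gives the formulas of \cite[Corollaries 10, 13, 16, 19 and 21]{KKMO}. For example,
\[
m_\rho(k)=\min\Bigl\{\tfrac13,\sqrt[3]{\tfrac{1+k}{12}},\sqrt[3]{\tfrac{1-k}{36}}\Bigr\},\qquad
m_\tau(k)=\min\Bigl\{\tfrac13,\sqrt{\tfrac{1+k}{4}},\sqrt{\tfrac{1-k}{8}}\Bigr\}.
\]

\section{Conclusion}

In \cite[\S10]{KKMO} it is observed, by comparing the ten optimizations, that the same two copulas are extremal for all five measures. Proposition \ref{prop:slide} explains why. The quantities $\rho$, $\tau$ and $\delta$ do not depend on the position of the exchanged intervals, while $\omega$ and $\beta$ are both governed by the pointwise inequality \eqref{eq:counter}.

For completeness, we note that the remaining main result of that paper, \cite[Theorem 2]{KKMO}, follows directly from \eqref{eq:lip} and Lemma \ref{lem:shuffle}.

\begin{corollary}
Let $a,b\in\II$ and $0\leqslant r\leqslant\min\{a,b,1-a,1-b,|a-b|\}$. The set of copulas $C$ with $C(a,b)-C(b,a)=r$ has a least and a greatest element, namely
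\begin{align*}
\underline{C}(u,v)&=\max\{W(u,v),\ W(a,b)+r-(a-u)_+-(b-v)_+\},\\
\overline{C}(u,v)&=\min\{M(u,v),\ M(a,b)-r+(u-b)_++(v-a)_+\}.
\end{align*}
\end{corollary}

\begin{proof}
Both functions are copulas: by \eqref{eq:S}, $\underline{C}=(S^c_{a-c,\,1-b-c})^\sigma$ for $c=M(a,1-b)-r$, and $\overline{C}=S^c_{b-c,\,a-c}$ for $c=M(a,b)-r$. Since $r\leqslant|a-b|$, we have
\[
\underline{C}(a,b)-r=\underline{C}(b,a)=W(a,b),\qquad
\overline{C}(a,b)=\overline{C}(b,a)+r=M(a,b),
\]
so both belong to the set. Any $C$ in the set satisfies $C(a,b)\geqslant W(a,b)+r$ and $C(b,a)\leqslant M(a,b)-r$. Together with \eqref{eq:lip} and $W\leqslant C\leqslant M$, this gives $\underline{C}\leqslant C\leqslant\overline{C}$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BBMNU}
G. Beliakov, B. De Baets, H. De Meyer, R. B. Nelsen, M. \'Ubeda-Flores. {\it Best-possible bounds on the set of copulas with given degree of non-exchangeability}. J. Math. Anal. Appl. \textbf{417} (2014), 451--468.

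\bibitem{KlMe}
E. P. Klement, R. Mesiar. {\it How non-symmetric can a copula be?} Comment. Math. Univ. Carolin. \textbf{47} (2006), no. 1, 141--148.

\bibitem{KKMO}
D. Kokol Bukov\v{s}ek, T. Ko\v{s}ir, B. Moj\v{s}kerc, M. Omladi\v{c}. {\it Relation between non-exchangeability and measures of concordance of copulas}. arXiv:1909.06648 (2019).

\bibitem{KKMO2}
D. Kokol Bukov\v{s}ek, T. Ko\v{s}ir, B. Moj\v{s}kerc, M. Omladi\v{c}. {\it Relation between Blomqvist's beta and other measures of concordance of copulas}. arXiv:1911.03467 (2019).

\bibitem{KKMO3}
D. Kokol Bukov\v{s}ek, T. Ko\v{s}ir, B. Moj\v{s}kerc, M. Omladi\v{c}. {\it The relation between non-exchangeability and radial asymmetry of copulas}. arXiv:2610.16631 (2026).

\bibitem{Nels}
R. B. Nelsen. {\sl An Introduction to Copulas}. 2nd edition, Springer, New York (2006).

\bibitem{N}
R. B. Nelsen. {\it Extremes of nonexchangeability}. Statist. Papers \textbf{48} (2007), no. 2, 329--336.

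\end{thebibliography}

\end{document}
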